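\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\G}{\mathbf G}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Hh}{\widehat{\mathbf H}}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\V}{\mathbf V}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\g}{\mathbf g}
\newcommand{\p}{\mathbf p}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}

\title{A short convergence proof for determinantal averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
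Determinantal averaging estimates the inverse of a matrix from $m$
independent subsamples, weighting the inverse of each by its determinant.
Derezi\'nski and Mahoney proved that its error decays like $1/\sqrt m$ with
high probability. Their proof uses the matrix Bernstein and matrix Rosenthal
inequalities, and tail integrals for the determinant and the adjugate. We
give a short proof that needs none of these. The idea is to compare the
adjugate of a normalized subsample $\A$ with $\det(\A)\I$ rather than with
its mean $\I$. The difference is small even in the Frobenius norm, so the
matrices can be treated as ordinary vectors. The argument is self-contained
and slightly strengthens the theorem: the error is bounded in the Frobenius
norm, and a factor $\log^3(d/\delta)$ in the local sample size becomes
$\log^2(2/\delta)$.
\end{abstract}

\section{Introduction}

Suppose that each of $m$ machines holds an independent copy $\Hh_t$ of a
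random matrix $\Hh$ with mean $\Hb$, such as a subsampled Hessian. We wish
to estimate $\Hb^{-1}$ by combining the local inverses. Their plain average
tends to $\E[\Hh^{-1}]$, which is usually a different matrix. Derezi\'nski
and Mahoney \cite{DM19} removed this \emph{inversion bias} by means of the
following identity.

\begin{theorem}[\cite{DM19}]\label{t:key}
Let $\Hh=\sum_{i=1}^n s_i\Z_i$, with independent integrable scalars $s_i$
and deterministic square matrices $\Z_i$ of rank one. Suppose that
$\Hb=\E[\Hh]$ is invertible and that $\Hh$ is almost surely invertible. Then
$\E[\det(\Hh)\Hh^{-1}]\,/\,\E[\det(\Hh)]=\Hb^{-1}$.
\end{theorem}

The law of large numbers then shows that $\Hb^{-1}$ is the almost sure limit
of the \emph{determinantal average}
\[
  \G_m=\frac{\sum_{t=1}^m\det(\Hh_t)\,\Hh_t^{-1}}{\sum_{t=1}^m\det(\Hh_t)}.
\]
The main technical result of \cite{DM19}, their Theorem~2, bounds the error
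of $\G_m$ for every finite $m$. Our purpose is to give a simple proof of it,
in the stronger form below. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the
spectral and Frobenius norms, and $\preceq$ for the positive semi-definite
(psd) order.

\begin{theorem}\label{t:finite}
Let $\Z_1,\dots,\Z_n$ be psd $d\times d$ matrices of rank at most one, and
let $\B$ be positive definite. For independent
$b_i\sim\mathrm{Bernoulli}(k/n)$, define
\[
  \Hh=\frac1k\sum_{i=1}^n b_i\Z_i+\B,\qquad \Hb=\E[\Hh],\qquad
  \nu=\frac1d\max_i\tr(\Z_i\Hb^{-1}).
\]
Let $\eta,\delta\in(0,1)$ and $k\ge C\nu d^2\eta^{-2}\ln^2(2/\delta)$, where
$C=300^2$. Then for each $m\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:frob}
  \big\|\Hb^{\frac12}\G_m\Hb^{\frac12}-\I\big\|_F\le\frac{\eta}{\sqrt m},
\end{equation}
and in particular
\begin{equation}\label{eq:psd}
  \Big(1-\frac\eta{\sqrt m}\Big)\Hb^{-1}\preceq\G_m\preceq
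  \Big(1+\frac\eta{\sqrt m}\Big)\Hb^{-1}.
\end{equation}
\end{theorem}

The theorem in \cite{DM19} asserts \eqref{eq:psd} when
$k\ge C'\mu d^2\eta^{-2}L^3$, where $\mu=\max_i\|\Z_i\Hb^{-1}\|/d$,
$L=\ln(d/\delta)$, and $C'$ is an absolute constant.\footnote{Strictly, one
should read $L=\ln\max\{2,d/\delta\}$, which makes a difference only if $d=1$
and $\delta>\frac12$. Some such convention is necessary. For $d=m=k=1$,
$n=2$, $\B=\Z_1=1$, $\Z_2=2$ and $\eta=0.1$, the event \eqref{eq:psd} is
empty, although $\ln(d/\delta)\to0$ as $\delta\to1$.}
With $C'=6C$, that hypothesis implies ours. Indeed, $\Z_i\Hb^{-1}$ has rank
at most one, so its trace is an eigenvalue and $\nu\le\mu$. Moreover,
$\ln^2(2/\delta)\le4L^2\le6L^3$.

The simplification comes from the choice of centering. Normalize $\Hh$ to a
matrix $\A$ with mean $\I$, and write $\adj(\A)=\det(\A)\A^{-1}$ for its
adjugate. The proof in \cite{DM19} studies $\det(\A)-1$ and $\adj(\A)-\I$
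separately. To first order, the latter equals $\tr(\A-\I)\,\I-(\A-\I)$. Its
first term is $\sqrt d$ times larger in the Frobenius norm than in the
spectral norm, so one is led to the spectral norm and to matrix
concentration. But that term cancels in the ratio defining $\G_m$. We
therefore work from the start with
\[
  \Y=\adj(\A)-\det(\A)\,\I=\adj(\A)\,(\I-\A).
\]
This matrix has mean zero and always satisfies
$\|\Y\|_F\le\ee^{1+\tr(\A-\I)}\|\A-\I\|_F$. The right side involves only sums
of independent scalars and vectors.

\subsection{Application to distributed Newton's method}

Consider the loss
$\mathcal L(\w)=\frac1n\sum_i\ell_i(\w^\top\x_i)+\frac\lambda2\|\w\|^2$, with
$\lambda>0$ and convex, twice differentiable $\ell_i$. Fix $\w$, and set
$\Z_i=\ell_i''(\w^\top\x_i)\x_i\x_i^\top$ and $\B=\lambda\I$. Then $\Hb$ is
the Hessian, and the Newton step is $\p=\Hb^{-1}\g$ with
$\g=\nabla\mathcal L(\w)$. To form the estimate $\G_m\g$, machine $t$ has to
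send only the $d+1$ numbers in $\Hh_t^{-1}\g$ and $\det(\Hh_t)$. We measure
the error in the norm $\|\x\|_{\Hb}=\|\Hb^{1/2}\x\|$.

\begin{corollary}\label{c:newton}
For $k$ as in Theorem~\ref{t:finite}, we have
$\|\G_m\g-\p\|_{\Hb}\le\frac\eta{\sqrt m}\|\p\|_{\Hb}$ with probability at
least $1-\delta$.
\end{corollary}

This is the error bound on which the local convergence analysis in
\cite{DM19} is based.

\subsection{Related work}

The closest work is \cite{DM19}, which contains the only earlier proof of
\eqref{eq:psd} that we know of. It controls the eigenvalues of $\A$ by the
matrix Bernstein inequality \cite{Tro12}, and the trace by the scalar one. It
then bounds the moments of the determinant and of the adjugate, each time
integrating upper and lower tails over several ranges. Finally, it passes to
averages through the scalar and matrix Rosenthal inequalities \cite{CGT12}.
From that proof we keep the normalization, the expectation identities, the
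use of moments of logarithmic order, and the comparison of $\det(\A)$ with
$\ee^{\tr(\A-\I)}$ from both sides. In particular, the product inequality
behind Lemma~\ref{l:pointwise}(b) is theirs.

Later papers reduce the inversion bias by changing the sketch, using
determinantal point processes \cite{DBPM20} or sparsified sub-gaussian
matrices \cite{DLDM21}. Their guarantees concern different estimators.
A Poissonized version of determinantal averaging is studied in \cite{ZSZS26},
where the zero mean of the determinant-weighted error is the basis for
asymptotic expansions of the bias. Centering a ratio estimator in this way is
also standard in self-normalized importance sampling. What we add is the
observation that, after this centering, a pointwise bound in the Frobenius
norm suffices for the full high-probability theorem.

Our tools are classical. Versions of Lemma~\ref{l:mean} appear in
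\cite{MSS15,Kho17,DM19}, and it is generalized in \cite{DLM19}.
Lemma~\ref{l:mz} is the Marcinkiewicz--Zygmund inequality \cite{MZ37} for
Euclidean vectors, with its usual proof by symmetrization and Khintchine's
argument (see \cite{LT91}). Lemma~\ref{l:pointwise}(a) is an elementary
relative of Carleman's bound on the product of a determinant and a resolvent
\cite{Car21}. We prove all three lemmas below.

\section{Expectation identities}

For any square matrix, the adjugate is the transposed matrix of cofactors
(equal to $1$ in dimension one). Its entries are thus signed minors.

\begin{lemma}\label{l:mean}
Let $\A=\M+\sum_{i=1}^n s_i\Z_i$, where $\M$ and the $\Z_i$ are deterministic
square matrices, each $\Z_i$ has rank at most one, and the $s_i$ are
independent and integrable. Then $\E[\det(\A)]=\det(\E[\A])$ and
$\E[\adj(\A)]=\adj(\E[\A])$.
\end{lemma}

\begin{proof}
Expand any minor of $\A$ by linearity in its columns. A term that takes two
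columns from the same $\Z_i$ vanishes, since those columns are linearly
dependent. Hence the minor is a linear combination of monomials
$\prod_{i\in J}s_i$ with $J\subseteq\{1,\dots,n\}$. By independence, taking
the expectation replaces each $s_i$ by $\E[s_i]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:key}]
By Lemma~\ref{l:mean}, the ratio equals $\adj(\Hb)/\det(\Hb)=\Hb^{-1}$.
\end{proof}

\section{Finite-sample analysis in the Frobenius norm}

We now prove Theorem~\ref{t:finite} and Corollary~\ref{c:newton}. For a
random matrix $\X$, write $\|\X\|_{L_q}=\E[\|\X\|_F^q]^{1/q}$, treating
scalars as $1\times1$ matrices. The following moment inequality uses only
that $\|\cdot\|_F$ comes from an inner product.

\begin{lemma}[Marcinkiewicz--Zygmund]\label{l:mz}
For finitely many independent bounded random matrices $\X_i$ of the same
size, and an even integer $q\ge2$,
\[
  \Big\|\sum_i\big(\X_i-\E[\X_i]\big)\Big\|_{L_q}
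  \le2\sqrt q\;\Big\|\sum_i\|\X_i\|_F^2\Big\|_{L_{q/2}}^{1/2}.
\]
\end{lemma}

\begin{proof}
Take independent copies $\X_i'$ and independent uniform signs $r_i$. By
Jensen's inequality and the symmetry of $\X_i-\X_i'$, the left side is at
most $\|\sum_ir_i(\X_i-\X_i')\|_{L_q}\le2\|\sum_ir_i\X_i\|_{L_q}$. Averaging
over the signs alone gives
\[
  \E_r\Big\|\sum_ir_i\X_i\Big\|_F^q
  =\sum_{i_1,\dots,i_q}\E[r_{i_1}\cdots r_{i_q}]\,
   \langle\X_{i_1},\X_{i_2}\rangle\cdots\langle\X_{i_{q-1}},\X_{i_q}\rangle
  \le q^{q/2}\Big(\sum_i\|\X_i\|_F^2\Big)^{q/2}.
\]
Indeed, each term is at most $\prod_j\|\X_{i_j}\|_F$, and it vanishes unless
the $q$ positions can be split into pairs carrying equal indices. There are
at most $q^{q/2}$ pairings, and each contributes at most
$(\sum_i\|\X_i\|_F^2)^{q/2}$. Now take expectations and $q$th roots.
\end{proof}

The next lemma is deterministic, and it is all we need to know about the size
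of determinants and adjugates.

\begin{lemma}\label{l:pointwise}
Let $\A$ be positive definite, $T=\tr(\A-\I)$ and $R=\|\A-\I\|_F$. Then
\[
  \mathrm{(a)}\ \ \big\|\adj(\A)-\det(\A)\,\I\big\|_F\le\ee^{1+T}R
  \qquad\text{and}\qquad
  \mathrm{(b)}\ \ \det(\A)\ge1-|T|-R.
\]
\end{lemma}

\begin{proof}
Let $x_j>-1$ be the eigenvalues of $\A-\I$, so that $T=\sum_jx_j$ and
$R^2=\sum_jx_j^2$. The symmetric matrix in (a) has eigenvalues
$-x_j\prod_{l\ne j}(1+x_l)$, and
$0<\prod_{l\ne j}(1+x_l)\le\ee^{T-x_j}\le\ee^{1+T}$. This proves (a).
For (b) we may assume $|T|+R<1$. Then $(1+x_j)\ee^{-x_j}\ge1-x_j^2>0$, so
\[
  \det(\A)\ge\ee^T\prod_j(1-x_j^2)\ge(1-|T|)(1-R^2)\ge1-|T|-R.\qedhere
\]
\end{proof}

It remains to apply Lemma~\ref{l:mz} within one machine, and then across the
machines.

\begin{proof}[Proof of Theorem~\ref{t:finite}]
Put $\gamma=k/n$ and $\sigma=\sqrt{\nu d^2/k}$. Let $p\ge2$ be the smallest
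even integer with $2^{-p}\le\delta$. Then
$p\le2+\log_2(1/\delta)\le3\ln(2/\delta)$, so the assumption on $k$ gives
$p\sigma\le\eta/100$.

The matrix $\A=\Hb^{-\frac12}\Hh\Hb^{-\frac12}$ is positive definite with
mean $\I$. Define $T$ and $R$ as in Lemma~\ref{l:pointwise}, and let
$\Y=\adj(\A)-\det(\A)\I$. A subscript $t$ will denote the copy built from
$\Hh_t$. The matrices $\V_i=\frac1k\Hb^{-\frac12}\Z_i\Hb^{-\frac12}$ are psd
of rank at most one, so $\tau_i:=\tr(\V_i)=\|\V_i\|_F\le\sigma^2/d$. We have
\[
  \A-\I=\sum_i(b_i-\gamma)\V_i,\qquad T=\sum_i(b_i-\gamma)\tau_i,\qquad
  S:=\sum_ib_i\tau_i^2\le\frac{\sigma^2}d\tr(\A),
\]
where the inequality uses $\sum_ib_i\V_i\preceq\A$. In particular,
$\E[S]\le\sigma^2$.

\medskip\noindent\emph{One machine.}
Since $2p\tau_i\le2p\sigma^2\le\frac12$ and $\ee^x\le1+x+x^2$ for $|x|\le1$,
independence gives
\[
  \E\big[\ee^{2pT}\big]\le\prod_i\big(1+4p^2\gamma\tau_i^2\big)
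  \le\ee^{4p^2\E[S]},\qquad\text{so}\qquad
  \|\ee^T\|_{L_{2p}}\le\ee^{2p\sigma^2}\le2.
\]
As $\tr(\A)=d+T\le d-1+\ee^T$, it follows that
$\|S\|_{L_p}\le\frac{\sigma^2}d(d+1)\le2\sigma^2$. Apply Lemma~\ref{l:mz}
with $q=2p$ to the matrices $b_i\V_i$ and to the scalars $b_i\tau_i$. In both
cases the sum of squared norms is $S$, so
\begin{equation}\label{eq:one}
  \|R\|_{L_{2p}}\le4\sqrt p\,\sigma\qquad\text{and}\qquad
  \|T\|_{L_{2p}}\le4\sqrt p\,\sigma.
\end{equation}

\noindent\emph{All machines.}
Lemma~\ref{l:mean} shows that $\E[\Y]=\adj(\I)-\det(\I)\I=\mathbf 0$. Hence
\begin{align}
  \text{(Lemma~\ref{l:mz}, triangle inequality in $L_{p/2}$)}\quad
  \Big\|\sum_t\Y_t\Big\|_{L_p}&\le2\sqrt{pm}\;\|\Y\|_{L_p}\nonumber\\
  \text{(Lemma~\ref{l:pointwise}(a), Cauchy--Schwarz)}\quad
  &\le2\ee\sqrt{pm}\;\|\ee^T\|_{L_{2p}}\|R\|_{L_{2p}}\nonumber\\
  &\le44\,p\sigma\sqrt m.\label{eq:all}
\end{align}
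Since $\det(\Hh_t)=\det(\Hb)\det(\A_t)$ and
$\Hb^{\frac12}\Hh_t^{-1}\Hb^{\frac12}=\A_t^{-1}$, the error is exactly
\[
  \Hb^{\frac12}\G_m\Hb^{\frac12}-\I=\frac{\sum_t\Y_t}{\sum_t\det(\A_t)}.
\]
If \eqref{eq:frob} fails, then
$\frac1{\eta\sqrt m}\|\sum_t\Y_t\|_F>\frac1m\sum_t\det(\A_t)$. By
Lemma~\ref{l:pointwise}(b), this implies
\[
  W:=\frac1{\eta\sqrt m}\Big\|\sum_t\Y_t\Big\|_F
  +\frac1m\sum_t\big(|T_t|+R_t\big)>1.
\]
But \eqref{eq:one} and \eqref{eq:all} give
$\|W\|_{L_p}\le44p\sigma/\eta+8\sqrt p\,\sigma\le50p\sigma/\eta\le\frac12$.
By Markov's inequality, $\Pr(W>1)\le2^{-p}\le\delta$, which proves
\eqref{eq:frob}. Finally, \eqref{eq:frob} places the eigenvalues of
$\Hb^{\frac12}\G_m\Hb^{\frac12}$ within $\eta/\sqrt m$ of $1$, and this is
\eqref{eq:psd}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:newton}]
Since $\g=\Hb\p$, we have
$\Hb^{\frac12}(\G_m\g-\p)=(\Hb^{\frac12}\G_m\Hb^{\frac12}-\I)\,\Hb^{\frac12}\p$.
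Take norms and use \eqref{eq:frob}.
\end{proof}

\end{document}
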